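\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Subquadratic Isotonic Distributional Regression\\
with Several Covariates under a Monotone Trend}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isotonic distributional regression for $n$ observations consists of up to $n$ least squares fits of size $n$. For any partial order, we compute it exactly from fits of total size $O(S\log n)$, where $S$ is the total number of jumps of the fitted distribution functions. Then we study $S$ for i.i.d.\ observations with a smooth covariate density on $[0,1]^d$, regular conditional densities and a strictly monotone trend. The expected value of $S$ and the expected running time are at most $n^{5/3+o(1)}$ for $d\le3$ and $n^{2-1/d+o(1)}$ for fixed $d\ge4$. For two covariates whose effects are both bounded away from zero and infinity, they equal $n^{3/2+o(1)}$, which is less than for one covariate. The exponents for $d\le2$ are sharp. Under the same conditions, the abridged pool-adjacent-violators algorithm for $d=1$ is subquadratic on average, too.

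\paragraph{Keywords:}
Average-case complexity, level sets, monotone regression, partial order

\paragraph{AMS 2000 subject classifications:}
62G08, 62-08, 68W40
\end{abstract}

\section{Introduction}

Consider observations $(X_1,Y_1),\ldots,(X_n,Y_n)$ with covariates in a partially ordered set $(\XX,\preceq)$ and real responses. Call $\bs f\in\R^n$ antitonic if $X_i\preceq X_j$ implies $f_i\ge f_j$, and for $\bs z\in\R^n$ let $A(\bs z)$ be the antitonic vector minimizing $\sum_i(z_i-f_i)^2$. Isotonic distributional regression \citep{MD2020,HZG2021} estimates the conditional distribution function of the response at $X_i$ by
\[
 \widehat F_i(y) := A_i(\bs z(y)), \qquad \bs z(y) := (1_{[Y_j\le y]})_{j=1}^n .
\]
There are up to $n$ relevant thresholds $y$. Fitting them separately takes quadratic time, even with a linear-time solver.

\citet{HMD2022} described how $A(\bs z)$ reacts to an increase of $\bs z$. For total orders they derived the abridged pool-adjacent-violators algorithm (PAVA), which has since been adapted to censored data by \citet{Bladt2026}. Two questions remained. The first is how to obtain an acceleration for partial orders, in particular for several covariates. The second is the order of magnitude of the gain. They presumed that the complexity stays quadratic, while their simulations show a gain which grows with $n$ and with the strength of the association.

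Both questions turn out to be related to
\[
 S := \sum_{i=1}^n \#\{y : \widehat F_i(y)>\widehat F_i(y-)\},
\]
the total number of jumps. For the componentwise order on $\R^d$, we compute all jumps in time $S\,n^{o(1)}$. The main work is to bound $S$, which may be as large as $n^2$. For i.i.d.\ data satisfying the regularity conditions of Section~\ref{sec:results}, we obtain the following exponents of $n$, both for $\Ex S$ and for the expected running time.
\[
\begin{array}{|l|l|c|c|}
\hline
\text{Covariates} & \text{Strict trend} & \text{Upper bound} & \text{Sharp}\\
\hline\hline
d=1 & \text{yes} & 5/3 & \text{yes}\\
d=2 & \text{along the diagonal} & 5/3 & \text{yes}\\
d=2 & \text{in each covariate} & 3/2 & \text{yes}\\
d\ge3 & \text{along the diagonal} & 2-1/d & \text{open}\\
d\le2 & \text{none (independence)} & 2 & \text{yes}\\
\hline
\end{array}
\]
A trend in a single covariate is also a trend along the diagonal. A typical fitted distribution thus has about $n^{2/3}$ atoms for one covariate, but only about $n^{1/2}$ atoms for two informative covariates. We also give a bound for arbitrary partial orders.

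For $d\ge2$ we know of no earlier subquadratic bound for the exact estimator. \citet{HZG2021} solve one quadratic program per threshold. The graphs of \citet{Stout2015} and the flow algorithms of \citet{Chen2022} and \citet{Brand2023} bring one fit down to $n^{1+o(1)}$ operations, and so all fits to $n^{2+o(1)}$. On the statistical side, there are bounds for the number of level sets of an isotonic fit \citep{MW2000,Dimitriadis2023,Rossellini2026} and for its risk \citep{Han2019}. Here we have to show that level sets are \emph{small}. An argument based on closeness of the fit to the truth gives us only the exponent $2-1/(2d)$. To go further, we control the distribution of the fitted values on scales below their estimation error.

Section~\ref{sec:facts} collects properties of antitonic fits, and Section~\ref{sec:algorithm} presents the algorithm. The bounds for $S$ are stated and proved in Section~\ref{sec:jumps}.

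\section{Some properties of antitonic fits}
\label{sec:facts}

Let $\LL$ be the family of lower sets $L\subset\{1,\ldots,n\}$, that is, $j\in L$ and $X_i\preceq X_j$ imply $i\in L$. Upper sets are their complements. We write $[\bs f>\alpha]:=\{i:f_i>\alpha\}$, and likewise for other relations. The following facts are known; see \citet{RWD1988} and \citet[Section~2]{HMD2022}.

\paragraph{Fact 1.}
An antitonic $\bs f$ equals $A(\bs z)$ if and only if each level set $B=[\bs f=\xi]$ satisfies $\sum_{i\in B}(z_i-\xi)=0$ and $\sum_{i\in L\cap B}(z_i-\xi)\le0$ for all $L\in\LL$. In that case the sum over the intersection of $B$ with an upper set is nonnegative, and $\sum_if_i=\sum_iz_i$.

\paragraph{Fact 2.}
For $\bs f=A(\bs z)$ and $\alpha\in\R$,
\[
 G(\alpha) := \max_{L\in\LL}\sum_{i\in L}(z_i-\alpha) = \sum_{i=1}^n(f_i-\alpha)_+ ,
\]
and $[\bs f>\alpha]$ is the smallest maximizer. This follows from Fact~1.

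\paragraph{Fact 3.}
The map $A$ is componentwise nondecreasing. If an upper set of observations is deleted, the fit at the remaining ones can only decrease. If a lower set is deleted, it can only increase. These are consequences of the min-max formulae.

\paragraph{Fact 4.}
Suppose that only $z_j$ is increased, and that the fit changes from $\bs f$ to $\tilde{\bs f}$. Then $\tilde f_i\ne f_i$ implies $f_j\le f_i<\tilde f_i\le\tilde f_j$. This is contained in Lemma~2.1 of \citet{HMD2022}.

\medskip
Our algorithm rests on a complement to Fact~4. Observations whose fit does not move may be discarded, together with all constraints in which they appear.

\begin{Lemma}
\label{lem:delete}
Let $\bs z'\le\bs z\le\bs z''$ have fits $\bs f'\le\bs f\le\bs f''$, and let $D:=\{i:f_i'<f_i''\}$. Then the antitonic fit of the subsample $(X_i,z_i)_{i\in D}$ is $(f_i)_{i\in D}$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:delete}]
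Fix a level set $B=[\bs f=\xi]$ and put $\mu(T):=\sum_{i\in T}(z_i-\xi)$. Both $P:=B\cap[\bs f'\ge\xi]$ and $Q:=B\cap[\bs f''>\xi]$ are lower subsets of $B$, so $\mu(P),\mu(Q)\le0$.

The set $P=[\bs f'=\xi]\cap[\bs f\le\xi]$ is also an upper subset of a level set of $\bs f'$. Hence $\mu(P)\ge\sum_{i\in P}(z_i'-\xi)\ge0$. Similarly, $B\setminus Q=[\bs f''=\xi]\cap[\bs f\ge\xi]$ gives $\mu(B\setminus Q)\le0$. Thus $\mu(P)=\mu(Q)=0$. The numbers $\mu(P\cap Q)$ and $\mu(P\cup Q)$ are nonpositive with sum zero, so they vanish as well.

Now $B\cap D=(P\cap Q)\cup(B\setminus P)$. Consequently $\mu(B\cap D)=0$, and for $L\in\LL$,
\[
 \mu(L\cap B\cap D) = \mu(L\cap P\cap Q)+\mu\bigl((L\cap B)\cup P\bigr)-\mu(P) \le 0 .
\]
Every lower set of the subsample is of the form $L\cap D$, so Fact~1 applies.
\end{proof}

\section{A bisection algorithm for partial orders}
\label{sec:algorithm}

Let $y_1<\cdots<y_m$ be the distinct responses, $y_0:=-\infty$, and $\bs f^{(t)}:=A(\bs z(y_t))$. For $r<t$ put $D_{rt}:=\{i:f_i^{(r)}<f_i^{(t)}\}$. We bisect the range of thresholds, as in the algorithms of \citet{HQ2003} and \citet{Stout2013} for a single fit. Here an observation may be passed to both halves, or to just one of them.

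\paragraph{The algorithm.}
A call for $(r,t)$ receives $D_{rt}$ and the values of $\bs f^{(r)},\bs f^{(t)}$ on this set.

\noindent
Initialization: Call $(0,m)$ with $\bs f^{(0)}=\bs0$, $\bs f^{(m)}=\bs1$ and $D_{0m}=\{1,\ldots,n\}$.

\noindent
Recursion step: If $D_{rt}$ is empty, return. If $t=r+1$, record for each $i\in D_{rt}$ that $\widehat F_i$ jumps to $f_i^{(t)}$ at $y_t$. Otherwise let $s:=\lfloor(r+t)/2\rfloor$ and fit $\bs z(y_s)$ on the subsample $D_{rt}$. Read off $D_{rs}$ and $D_{st}$, and call $(r,s)$ and $(s,t)$.

\medskip
Any exact solver can be used for the fits, for instance recursive partitioning \citep{LR2014}. Afterwards, $\widehat F_i$ and its quantiles can be evaluated by binary search.

\begin{Theorem}
\label{thm:algorithm}
For any partial order and any data, the algorithm returns all jumps of $\widehat F_1,\ldots,\widehat F_n$. The sizes of the fitted subsamples add up to at most $S\lceil\log_2n\rceil$. For the componentwise order on $\R^d$ with $d$ fixed, it can be implemented in deterministic time $S\,n^{o(1)}$.
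\end{Theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:algorithm}]
By Lemma~\ref{lem:delete}, the fit in a recursion step is the restriction of $\bs f^{(s)}$ to $D_{rt}=D_{rs}\cup D_{st}$. This proves correctness. An index $i$ belongs to $D_{rt}$ only if $\widehat F_i$ jumps in $(y_r,y_t]$. At a given depth these intervals are disjoint, so the sizes add up to at most $S$ per depth.

It remains to fit $k$ binary responses in time $k^{1+o(1)}$, which is a combination of known results. The order of $k$ points in $\R^d$ is the reachability relation of a digraph with auxiliary vertices, whose size and construction time are $k(\log k)^{O(d)}$ \citep{Stout2015}. By Fact~2, $[\bs f>\alpha]$ is obtained from one maximum flow on this graph \citep{Picard1976}. Maximum flows with polynomially bounded integer capacities can be computed deterministically in almost linear time \citep{Brand2023}. By Fact~1, the problem then splits into separate problems on $[\bs f>\alpha]$ and $[\bs f\le\alpha]$. Distinct fitted values differ by at least $k^{-2}$. So $O(\log k)$ rounds of bisection in $\alpha$ identify the level sets, and the fit consists of their averages.
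\end{proof}

\section{The number of jumps under a monotone trend}
\label{sec:jumps}

\subsection{Assumptions and results}
\label{sec:results}

From now on the observations are $n\ge4$ independent copies of $(X,Y)$. Given $X=x$, the response has distribution function $F_x$ with density $\rho_x$, and $F_x(y)$ is antitonic in $x$. The distribution of $(X,Y)$ and the numbers $K\ge1$ and $\theta\in(0,1]$ below may depend on $n$. We always assume:
\begin{description}
\item[(A)] There is a function $\kappa\ge0$ on $\R$ with $\int\kappa\le K$ such that
\[
 \Pr\bigl(\rho_X(Y)>\kappa(Y)F_X(Y)(1-F_X(Y))\bigr)\le n^{-1/2}.
\]
\end{description}
For a threshold $y$ we write
\[
 p(x):=F_x(y),\qquad v:=p(1-p),\qquad \ell:=\log\frac{p}{1-p}.
\]
The design is called \emph{regular} if $\XX=[0,1]^d$ with the componentwise order, and $X$ has a positive $C^1$ density $g$ with $g\le K$ and $|\partial_r\log g|\le K$ for $1\le r\le d$. Here are three ways to express a trend. Each is required only for those $y$ with $\kappa(y)>0$.
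\begin{description}
\item[(B)] The order is arbitrary, and $\Ex\bigl(v(X)1_{[\alpha\le p(X)\le\beta]}\bigr)\le(\beta-\alpha)/\theta$ for all $\alpha<\beta$.
\item[(C)] The design is regular, $\ell$ is $C^1$, and $-(\partial_1+\cdots+\partial_d)\ell\ge\theta$.
\item[(D)] The design is regular with $d=2$ and $g\ge1/K$, the function $\ell$ is $C^1$, and $1/K\le-\partial_r\ell\le K$ for $r=1,2$.
\end{description}
The richness of the order is measured by
\[
 W:=\Ex\max_{L\in\LL}\Bigl|\sum_{i\in L}\varepsilon_i\Bigr|
\]
with independent random signs $\varepsilon_i$. Khintchine's inequality gives $W\ge\sqrt{n/2}$, and for a total order Doob's inequality gives $W\le2\sqrt n$. For a regular design with $d\ge2$,
\begin{equation}
\label{eq:W}
 W\le C_dK\,n^{1-1/d}\log^2n ;
\end{equation}
see Lemma~\ref{lem:discrepancy}. Throughout, $C$ denotes universal constants, and $C_d$ constants depending only on $d$.

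We prove the upper bounds for
\[
 S^*:=\sum_{j=1}^n\#\bigl\{i:\widehat F_j(Y_j-)\le\widehat F_i(Y_j-)\le\widehat F_j(Y_j)\bigr\}.
\]
The responses are almost surely distinct, so $S\le S^*$ by Fact~4.

\begin{Theorem}
\label{thm:upper}
Assume (A).
\begin{description}
\item[(i)] Under (B), $\Ex S^*\le CK\,n^{3/2}(W/\theta)^{1/2}$.
\item[(ii)] Under (C), $\Ex S^*\le C_dK^2\bigl(n^{5/3}\theta^{-2/3}+nW/\theta\bigr)$.
\item[(iii)] Under (D) with $K=n^{o(1)}$, $\Ex S^*\le n^{3/2+o(1)}$.
\end{description}
\end{Theorem}

\begin{Theorem}
\label{thm:lower}
Assume (A).
\begin{description}
\item[(i)] For any partial order, $\Ex S\ge n^2/(4KW)$.
\item[(ii)] Let $\XX=[0,1]^d$ with $d\le2$ and the componentwise order, and let $X$ have a density between $1/K$ and $K=n^{o(1)}$. Suppose that $F_x$ depends on $x_1$ only, and that $|F_x(y)-F_{x'}(y)|\le\tau$ for all $x,x',y$. Then
\[
 \Ex S\ge n^{-o(1)}\min\bigl(n^2,\,n^{5/3}\tau^{-2/3}\bigr).
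\]
\end{description}
\end{Theorem}

For $d\le2$, the model $Y=\theta X^{(1)}+\text{logistic noise}$, with $X^{(1)}$ the first coordinate of a uniform $X$, has $\tau\le\theta$. Thus Theorem~\ref{thm:upper}~(ii), capped at $n^2$, is sharp in both $n$ and $\theta$ up to a factor $n^{o(1)}$. The case $\tau=0$ shows that a trend is needed.

\begin{Corollary}
\label{cor:time}
Assume (A) with $K=n^{o(1)}$, and let $d$ be fixed.
\begin{description}
\item[(i)] Under (C) with $\theta=n^{-o(1)}$, the algorithm of Section~\ref{sec:algorithm} has expected running time at most $n^{2-1/\max(d,3)+o(1)}$.
\item[(ii)] Under (D), its expected running time and $\Ex S$ both equal $n^{3/2+o(1)}$.
\item[(iii)] Under (C) with $d=1$, the abridged PAVA has expected running time $O(K^2n^{5/3}\theta^{-2/3})$.
\end{description}
\end{Corollary}

\begin{proof}[\bf Proof of Corollary~\ref{cor:time}]
Parts (i) and (ii) follow from the three theorems and \eqref{eq:W}. One update of the abridged PAVA costs at most a constant times the number of level sets plus the size of the level set containing the updated index \citep[Section~3.1]{HMD2022}. The former is at most $3n^{2/3}$ for binary responses \citep{Dimitriadis2023}. The latter, summed over all updates, is at most $S^*$.
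\end{proof}

\paragraph{Example 1.}
Let $Y=b^\top X+\epsilon$ with fixed $b\in[0,\infty)^d\setminus\{0\}$, a fixed regular design, and independent standard logistic or Gaussian noise. The logit of the noise distribution function has derivative between $1$ and $2+|t|$ at $t$. So (A) and (C) hold with $K=O(\log n)$ and constant $\theta$, where $\kappa$ is constant on a central interval. If $d=2$ and $b_1,b_2>0$, then (D) holds, too.

Nondegenerate Gaussian covariates are covered by (A) and (C) with $K=(\log n)^{O(1)}$. To see this, condition on all of them lying in a cube of side $O(\sqrt{\log n})$, which fails with probability at most $1/n$, and rescale. This includes the second experiment of \citet{HMD2022} with positive correlation.

\paragraph{Example 2.}
In their first experiment, $X$ is uniform on $[0,10]$, and $F_x$ is a gamma distribution with shape $a=\sqrt x$ and increasing scale in $(1,3)$. Condition on $\min_iX_i\ge n^{-2}$. The derivative of $-\ell$ with respect to the shape is $\Ex(\log Y\mid Y>y,X=x)-\Ex(\log Y\mid Y\le y,X=x)$. It is bounded away from zero, because the conditional densities of $\log Y$ are uniformly bounded. Hence (C) holds with constant $\theta$.

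Moreover, $\rho_x/F_x\le a/y$. For $y\le1/2$ we have $\rho_x/(1-F_x)\le C/(y|\log y|)$, and $F_x(y)\ge1/n$ implies $a\le C\log n/|\log y|$. For $y>1/2$ the hazard rate is bounded. So (A) holds with $\kappa(y)=C\log n/(y|\log y|)$ on $[e^{-n},1/2]$ and $\kappa=C$ on $(1/2,C\log n]$, which gives $K=O(\log^2n)$. In this model the abridged PAVA therefore needs $O(n^{5/3}\log^4n)$ operations on average.

\paragraph{Scope of the results.}
Theorem~\ref{thm:lower} concerns the list of all jumps and says nothing about compressed representations of the estimator. For $d\ge3$ it yields only $n^{1+1/d-o(1)}$, and we do not know the true exponent.

\subsection{General considerations}

The standard tools used below (symmetrization, contraction, and the inequalities of Bernstein and Efron--Stein) can be found in \citet{BLM2013}. Fix a threshold $y$ and write $\bs z=\bs z(y)$, $\bs f=A(\bs z)$, $p_i=p(X_i)$ and $v_i=v(X_i)$. Superscripts $j,0$ and $j,1$ indicate that $z_j$ has been set to $0$ or $1$. The number
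\[
 N_j:=\#\{i:f_j^{j,0}\le f_i^{j,0}\le f_j^{j,1}\}
\]
does not involve $Y_j$, and at $y=Y_j$ it is the $j$-th summand of $S^*$. Hence (A) gives
\begin{equation}
\label{eq:integrate}
 \Ex S^*\le n^{3/2}+\int\kappa(y)\sum_j\Ex(v_jN_j)\,dy .
\end{equation}

Let $Z:=\max_{L\in\LL}|\sum_{i\in L}(z_i-p_i)|$. Symmetrization and contraction show that $\Ex Z\le W$. For a bounded function $T$ of the covariates and $\bs z$,
\begin{equation}
\label{eq:cov}
 \Ex\bigl((z_j-p_j)T\bigr)=\Ex\bigl(v_j(T^{j,1}-T^{j,0})\bigr).
\end{equation}
Let $c_j(\alpha)$ be the indicator of $f_j^{j,0}\le\alpha<f_j^{j,1}$. Taking $T=1_{[f_j>\alpha]}$ in \eqref{eq:cov} gives the first of the inequalities
\begin{equation}
\label{eq:cross}
 \sum_j\Ex\bigl(v_jc_j(\alpha)\bigr)\le W,
 \qquad
 \bigl|G^{j,1}(\alpha)-G^{j,0}(\alpha)-1_{[f_j>\alpha]}\bigr|\le c_j(\alpha).
\end{equation}
The second holds because, by Fact~2, $G^{j,1}(\alpha)-G^{j,0}(\alpha)$ lies between the indicators of $f_j^{j,0}>\alpha$ and $f_j^{j,1}>\alpha$. Both remain true if only the observations in a fixed subset of $\XX$ are used.

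For $J=(\alpha,\beta]$ and $B=[\bs f\in J]$ we have
\begin{equation}
\label{eq:dist}
 \sum_{i\in B}\dist(p_i,J)\le4Z .
\end{equation}
Indeed, $[\bs p<\alpha]$ is an upper set. By Fact~1, the sum of $\alpha-p_i$ over $B\cap[\bs p<\alpha]$ is at most that of $z_i-p_i$. The latter is at most $2Z$, since the set is a difference of nested lower sets. The set $B\cap[\bs p>\beta]$ is treated in the same way.

The next lemma reduces our problem to the weighted counts
\[
 V(J):=\sum_{i:\,f_i\in J}v_i .
\]

\begin{Lemma}
\label{lem:reduction}
For $\delta\in(0,1]$ and $t\in\mathbb Z$ let $J_t:=(t\delta,(t+1)\delta]$ and $m_t:=\#[\bs f\in J_t]$. Then
\begin{align}
 \sum_j\Ex(v_jN_j)
 &\le\Ex\sum_tm_tV(J_t)+4nW+n/\delta \label{eq:red1}\\
 &\le Cn\Bigl(\max_t\Ex V(J_t)+n\delta+W+\delta^{-2}\Bigr). \label{eq:red2}
\end{align}
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:reduction}]
We smooth the counts by setting
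\[
 \Phi_t:=\int_{J_t}\#[\bs f>\alpha]\,d\alpha,\qquad \Psi_t:=(\Phi_{t-1}-\Phi_{t+1})/\delta .
\]
Then $m_t\le\Psi_t\le m_{t-1}+m_t+m_{t+1}$ and $\sum_t\Psi_t=2n$. If $\bs f$ is replaced with $\bs f'$, the sequence $(\Psi_t)_t$ changes by at most $2\|\bs f-\bs f'\|_1/\delta$ in $\ell_1$-norm.

By definition of $N_j$,
\[
 N_j\le\sum_t m_t^{j,0}\,1_{[f_j^{j,0}\in J_t]}+\sum_t\Psi_t^{j,0}c_j(t\delta).
\]
The first sum contributes $\Ex\sum_tm_t\sum_{j:f_j\in J_t}p_j(1-z_j)$ to $\sum_j\Ex(v_jN_j)$, and
\[
 \sum_{j:\,f_j\in J_t}p_j(1-z_j)
 =V(J_t)+\int_0^1\sum_{j:\,f_j\in J_t,\ p_j>s}(p_j-z_j)\,ds
 \le V(J_t)+2Z .
\]
For the second sum, apply \eqref{eq:cov} to $T=1_{[f_j>t\delta]}\Psi_t$, noting that
\[
 T^{j,1}-T^{j,0}\ge c_j(t\delta)\Psi_t^{j,0}-|\Psi_t^{j,1}-\Psi_t^{j,0}| .
\]
Since $\|\bs f^{j,1}-\bs f^{j,0}\|_1=1$ by Facts~1 and~3, the second sum contributes at most $\Ex(Z\sum_t\Psi_t)+n/\delta$. This proves \eqref{eq:red1}.

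Next, replacing one observation $(X_j,z_j)$ changes $\bs f$ by at most $3$ in $\ell_1$-norm. To see this, extend the fit of the other observations antitonically to $X_j$ by a value $u\in[0,1]$. The resulting vector is the fit for the response $u$ in place of $z_j$, so its distance from $\bs f$ is $|u-z_j|\le1$. The same holds for the replacement, and the two extensions differ by at most $1$. The Efron--Stein inequality, summed over $t$, now gives
\begin{equation}
\label{eq:ES}
 \sum_t\Var\Psi_t\le18n/\delta^2 .
\end{equation}

Put $\omega_t:=(t\delta(1-t\delta))_+$. By \eqref{eq:dist}, $|V(J_t)-\omega_tm_t|\le n\delta+4Z$. Therefore
\[
 \Ex\sum_tm_tV(J_t)\le\sum_t\omega_t(\Ex\Psi_t)^2+\sum_t\Var\Psi_t+n(n\delta+4W).
\]
As $|\omega_t-\omega_{t+1}|\le\delta$, we also have $\omega_t\Ex\Psi_t\le3(\max_s\Ex V(J_s)+2n\delta+4W)$. Together with $\sum_t\Psi_t=2n$ and \eqref{eq:ES}, this proves \eqref{eq:red2}.
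\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}~(i)]
We may assume $W<\theta n$, since $S^*\le n^2$. Separate the indices with $\dist(p_i,J_t)\le\delta$ from the others. Then (B) and \eqref{eq:dist} give $\Ex V(J_t)\le3n\delta/\theta+W/\delta$. Choose $\delta=(\theta W/n)^{1/2}$. From $W<\theta n$ and $W^2\ge n/2$ we get $\delta^{-2}\le2(nW/\theta)^{1/2}$. Now apply \eqref{eq:red2} and \eqref{eq:integrate}.
\end{proof}

\subsection{The componentwise order}

We first record a discrepancy bound. Estimates of this type are known, see \citet{Han2019}, but we need a localized version. Volume is denoted by $|\cdot|$. A \emph{staircase} is the intersection of a box with a lower or an upper set of $[0,1]^d$.

\begin{Lemma}
\label{lem:discrepancy}
Let $(X_i,\zeta_i)$ be i.i.d.\ in $[0,1]^d\times[0,1]$, where $X_i$ has a density bounded by $K$. Put $D(T):=|\sum_i\zeta_i1_T(X_i)-n\Ex\zeta_11_T(X_1)|$. With probability at least $1-n^{-10}$, all boxes $R$ and all staircases $T$ cut out of $R$ satisfy
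\begin{align*}
 D(T)&\le C_dK\log^2n\,\bigl(1+(n|R|)^{1-1/d}\bigr) &&\text{if } d\ge2,\\
 D(T)&\le CK\log^3n\,\bigl(1+(n|T|)^{1/2}\bigr) &&\text{if } d\le2 .
\end{align*}
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:discrepancy}]
Apply Bernstein's inequality to all boxes with corners on a grid of mesh $1/n$, and bracket other boxes by these. With the stated probability, all boxes $Q$ then satisfy $D(Q)\le C_dK\log n\,(1+\sqrt{n|Q|})$. This settles $d=1$.

For $d\ge2$, split $R$ dyadically into $2^{kd}$ congruent cells, for $0\le k\le k_1:=\lceil d^{-1}\log_2(1+n|R|)\rceil$. Each diagonal chain of cells contains at most one cell meeting both $T$ and $R\setminus T$. So there are at most $d2^{k(d-1)}$ such cells at level $k$. Hence $T$ is a disjoint union of at most $C_d2^{k(d-1)}$ cells of each level $k$, and of a remainder covered by $d2^{k_1(d-1)}$ cells of volume at most $1/n$. Summing the bounds for these cells proves the first inequality.

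For $d=2$ and a lower set, cut $T$ vertically at the distances $2^k/n$, $k\ge0$, from the left side of $R$. The first piece lies in a rectangle of area $1/n$. Each other piece lies in a rectangle of area at most $|T|$, because $T$ contains a rectangle of that size to its left. Apply the first inequality to these $O(\log n)$ pieces. Upper sets are symmetric.
\end{proof}

Taking $\zeta_i=1$ and $\zeta_i=(1+\varepsilon_i)/2$ yields \eqref{eq:W}.

To bound $\Ex V(J)$, we use that translations preserve the order. Moving a window through the cube has nearly the same effect as lowering the success probabilities inside it. Averaging over a monotone perturbation in order to bound a density is an idea borrowed from the study of disordered systems \citep{Wegner1981,AW1990}.

\begin{Lemma}
\label{lem:shift}
Let the design be regular and $p$ be $C^1$. Let $e\in\{0,1\}^d$, and let $R$ be a box such that $R_h:=R+he\subset[0,1]^d$ for all $h$ in an interval. Let $G_h$ denote $G(\alpha)$ computed from the observations in $R_h$. Then
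\[
 \Bigl|\frac{d}{dh}\Ex G_h
 -\sum_j\Ex\Bigl(1_{R_h}(X_j)\,\partial_ep(X_j)\,(G_h^{j,1}-G_h^{j,0})\Bigr)
 -n\int_{R_h}(p-\alpha)_+\,\partial_eg\Bigr|\le5dKW .
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:shift}]
Translate the window back to $R$. Then $G_h$ is a fixed bounded function of $n$ independent variables. Each has densities $(gp)(x+he)$ on $R\times\{1\}$ and $(g(1-p))(x+he)$ on $R\times\{0\}$, and is absent with the remaining probability. Let $G^*$ be the value for the first $n-1$ observations, and let $G^{x,k}$ be the value after adding $(x,k)$ to them. The product rule gives
\begin{align*}
 \frac{d}{dh}\Ex G_h
 &=n\,\Ex\int_{R_h}\Bigl(\partial_e(gp)\,(G^{x,1}-G^*)+\partial_e(g(1-p))\,(G^{x,0}-G^*)\Bigr)dx\\
 &=n\,\Ex\int_{R_h}\Bigl(g\,\partial_ep\,(G^{x,1}-G^{x,0})+\bigl((p-\alpha)_++\psi\bigr)\partial_eg\Bigr)dx,
\end{align*}
where $\psi(x):=pG^{x,1}+(1-p)G^{x,0}-G^*-(p-\alpha)_+$. Since $|\partial_eg|\le dKg$, it suffices to show that $n\Ex\int_{R_h}g|\psi|\le5W$. For $\alpha\notin[0,1]$ we have $\psi=0$, so let $\alpha\in[0,1]$.

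Let $\chi^k$ indicate that the fit at the added point $(x,k)$ exceeds $\alpha$. Removing this point from the maximizer shows that $G^{x,k}-G^*\le(k-\alpha)\chi^k$. Hence
\[
 \psi\le v(\chi^1-\chi^0)+(p-\alpha)\bigl(p\chi^1+(1-p)\chi^0\bigr)-(p-\alpha)_+\le v(\chi^1-\chi^0),
\]
and $n\Ex\int_{R_h}g\psi_+\le W$ by \eqref{eq:cross}.

Let $L^*$ be the lower set of the cube generated by the smallest maximizer for $G^*$. Using it as a competitor gives $\psi\ge(p-\alpha)1_{L^*}-(p-\alpha)_+$. With $q(L):=\int_{L\cap R_h}g(p-\alpha)$, it follows that
\[
 (n-1)\,\Ex\int_{R_h}g\psi_-
 \le(n-1)\bigl(q(\{p>\alpha\})-\Ex q(L^*)\bigr)
 \le\Ex\bigl(G^*-(n-1)q(L^*)\bigr).
\]
The last difference is the centered sum of $(z_i-\alpha)1_{L\cap R_h}(X_i)$, $i<n$, evaluated at $L=L^*$. By symmetrization and contraction, its supremum over lower sets has mean at most $2W$. So $n\Ex\int_{R_h}g\psi_-\le4W$.
\end{proof}

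\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}~(ii)]
Let $J=(\alpha,\beta]$ have length $\delta$. Take $e=(1,\ldots,1)$, $R=[0,1-s]^d$ and $0\le h\le s$. The quantity $\Phi_h:=G_h(\alpha)-G_h(\beta)$ is a sum, over the observations in $R_h$, of a nondecreasing function of the fitted value with range $[0,\delta]$.

Now $R_0$ is a lower set of the cube and $R_s$ is an upper set. By Fact~3, the fit in $R_0$ is at most the fit in $R_s$ at all common observations. Thus
\[
 \Ex\Phi_0-\Ex\Phi_s\le\delta n\Pr(X\in R_0\setminus R_s)\le dKn\delta s .
\]
On the other hand, $-\partial_ep\ge\theta v$ and $\Phi_h^{j,1}\ge\Phi_h^{j,0}$. Applying Lemma~\ref{lem:shift} at $\alpha$ and $\beta$ yields
\[
 \theta\sum_j\Ex\bigl(1_{R_h}(X_j)\,v_j(\Phi_h^{j,1}-\Phi_h^{j,0})\bigr)\le-\frac{d}{dh}\Ex\Phi_h+dK(n\delta+10W).
\]
Average over $h\in[0,s]$ and let $s\downarrow0$. The probability that $R_h$ contains the whole sample tends to one, uniformly in $h$. So $\Phi:=G(\alpha)-G(\beta)$ satisfies
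\[
 \theta\sum_j\Ex\bigl(v_j(\Phi^{j,1}-\Phi^{j,0})\bigr)\le dK(2n\delta+10W).
\]
By \eqref{eq:cross}, the sum differs from $\Ex V(J)$ by at most $2W$. Hence $\Ex V(J)\le C_dK(n\delta+W)/\theta$. Now use \eqref{eq:red2} with $\delta=(\theta/n)^{1/3}$, and then \eqref{eq:integrate}.
\end{proof}

\subsection{The special case of two covariates}

From here on $K=n^{o(1)}$, and $a\lesssim b$ means $a\le n^{o(1)}b$, uniformly in the threshold and in all levels and sets involved. We identify observations with their covariates and write $\#T$ for the number of observations in $T$.

Suppose $d\le2$ and $1/K\le g\le K$. Apply Lemma~\ref{lem:discrepancy} with $\zeta_i=1$, $z_i$ and $p_i$. This yields a number $\lambda=n^{o(1)}$ and an event $\EE$ of probability at least $1-3n^{-10}$ on which all staircases $T$ satisfy
\begin{equation}
\label{eq:event}
 n|T|/\lambda-\lambda\le\#T\le\lambda(n|T|+1),\qquad
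 \Bigl|\sum_{X_i\in T}(z_i-p_i)\Bigr|\le\lambda\sqrt{\#T}.
\end{equation}

The variance bound \eqref{eq:ES} gives no improvement for $\delta$ below $n^{-1/3}$. Under (D) we can do better, because distant parts of a level curve behave almost independently.

\begin{Lemma}
\label{lem:plane}
Assume (D) with $K=n^{o(1)}$, and let $\epsilon>0$. For all sufficiently large $n$, every interval $J=(\alpha,\beta]$ of length $\delta\le n^{-1/2}$ satisfies
\[
 \Pr\bigl(V(J)>n^{1/2+\epsilon}\bigr)\le n^{-3}.
\]
\end{Lemma}

In the proof we cut the square into vertical slabs. In each slab, we enclose the sets $[\bs f>\alpha]$ and $[\bs f>\beta]$ between the solutions of two local problems. By Lemma~\ref{lem:shift}, these solutions differ on average in about $\sqrt n$ observations, whatever the width of the slab. Independence between slabs, used on finitely many scales, turns this into a tail bound.

\begin{proof}[\bf Proof of Lemma~\ref{lem:plane}]
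We may assume $\epsilon<1/2$. Put $\eta:=\epsilon/5$ and $\omega:=(\alpha(1-\alpha))_+$. By \eqref{eq:dist}, on $\EE$ every $B\subset[\bs f\in J]$ satisfies
\begin{equation}
\label{eq:weights}
 \sum_{i\in B}v_i\le\omega\,\#B+n\delta+4Z\lesssim\omega\,\#B+\sqrt n .
\end{equation}
This settles the case $\omega<n^{4\eta-1/2}$. Otherwise set
\[
 H:=n^{\eta-1/4}\omega^{-1/2}\le n^{-\eta},\qquad
 M:=n\omega H^2=n^{1/2+2\eta},\qquad
 k_o:=\lceil1/\eta\rceil,\qquad H':=3^{k_o+1}H .
\]

Let $\ell_\alpha$ be the logit of $\alpha$. Call a rectangle \emph{low} if $\ell\le\ell_\alpha-H/(2K)$ on it, and \emph{high} if $\ell\ge\ell_\alpha+H/(2K)$ on it. For large $n$ we have $\Delta:=\omega H/(8K)\ge\delta$. Then $p\le\alpha-\Delta$ on low rectangles and $p\ge\beta+\Delta$ on high ones. Let $\xi\in\{\alpha,\beta\}$. On $\EE$, a staircase $T$ in a low rectangle satisfies $\sum_T(z_i-\xi)\le\lambda\sqrt{\#T}-\Delta\#T$. Since $n\omega^2H^4=n^{4\eta}$, we conclude that
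\begin{equation}
\label{eq:low}
 \sum_T(z_i-\xi)\lesssim MH,
 \qquad\text{and}\qquad
 \#T\lesssim n^{1-4\eta}H^2\quad\text{if }\sum_T(z_i-\xi)\ge0 .
\end{equation}
The same holds in high rectangles with $\xi-z_i$ in place of $z_i-\xi$.

\medskip\noindent
\textbf{Step 1: Removing the boundary.}
Let $I:=[H',1-H']^2$. The set $I\cap\{p=\alpha\}$ is either empty or the graph of a decreasing function $\gamma$ on an interval $[a_o,b_o]$, with Lipschitz constant $K^2$. Define the \emph{root slab} as $[a_o,b_o)\times[0,1]$, or as the empty set in the first case. We claim that on $\EE$, the part of $V(J)$ outside the root slab is $\lesssim M$.

Call a region negligible if it contains $\lesssim nH^2$ observations with $f_i\in J$. A low upper orthant is negligible. Indeed, removing it from $[\bs f>\alpha]$ leaves a lower set, so Fact~2 and \eqref{eq:low} apply. Likewise a high lower orthant is negligible, because it can be added to $[\bs f>\beta]$.

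By (D), a horizontal or vertical strip of width $\lesssim H$ is covered by one orthant of each kind and a rectangle with sides $\lesssim H$. So it is negligible. A lower orthant on which $p\ge\alpha$ is covered by a strip of width $H$ and a high lower orthant. So it is negligible too, and the same goes for an upper orthant on which $p\le\alpha$.

The complement of $I$ consists of four strips. If $a_o>H'$, then $\gamma(a_o)=1-H'$, and the part of $I$ to the left of the root slab lies in the lower orthant at $(a_o,\gamma(a_o))$. The part to the right is symmetric. If the curve misses $I$, then $I$ lies in a single negligible orthant. The claim follows from \eqref{eq:weights}.

\medskip\noindent
\textbf{Step 2: Local problems.}
Let $\sigma=[a,b)\times[0,1]$ with $a_o\le a<b\le b_o$. For $|h|\le H'$, consider the window
\[
 R_h:=[a,b)\times[\gamma(b)+h,\gamma(a)+h].
\]
A lower set of the observations in $\sigma$ is \emph{feasible} if it contains all observations below $R_h$ and none above. Let $\Lambda_h(\xi)$ be the smallest feasible maximizer of $\sum(z_i-\xi)$, and let $\Gamma_h$ be the maximum. By Fact~2, $\Lambda_h(\xi)$ consists of the observations below $R_h$ and those in $R_h$ whose fit, computed within $R_h$, exceeds $\xi$.

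For $h\ge0$ we have $\Lambda_{-h}(\beta)\subset\Lambda_h(\alpha)$. Indeed, their intersection is feasible for $-h$, and their union is feasible for $h$. If $\Lambda_{-h}(\beta)\setminus\Lambda_h(\alpha)$ were nonempty, minimality would force the sum of $z_i-\beta$ over it to be positive. Then the union would be better than $\Lambda_h(\alpha)$.

Put $u:=-\partial_2p$, so that $v/K\le u\le Kv$, and
\[
 U_\sigma(h):=\sum_{i\in\Lambda_h(\alpha)\setminus\Lambda_{-h}(\beta)}u(X_i).
\]
This depends only on the observations in $\sigma$. We claim that
\begin{equation}
\label{eq:mean}
 \frac1{3^kH}\int_{3^kH}^{2\cdot3^kH}\Ex U_\sigma(h)\,dh\lesssim M\qquad\text{for }0\le k\le k_o .
\end{equation}

Let $\Lambda_h^o(\xi)$ be the union of $R_h\cap\{p>\xi\}$ and the part of $\sigma$ below $R_h$. Define
\[
 r(h):=\Ex\Gamma_h-n\int_{\Lambda_h^o(\xi)}g(p-\xi)=\Ex G_h(\xi)-n\int_{R_h}g(p-\xi)_+ .
\]
This function is Lipschitz. By Lemma~\ref{lem:shift} with $e=(0,1)$ and by \eqref{eq:cross}, for almost all $h$,
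\begin{equation}
\label{eq:force}
 \Bigl|\Ex\sum_{i\in\Lambda_h(\xi)}u(X_i)-n\int_{\Lambda_h^o(\xi)}gu+r'(h)\Bigr|\le CKW\lesssim\sqrt n .
\end{equation}

Let $Q_a,Q_b$ be the squares of half-width $4K^2H'$ around $(a,\gamma(a))$ and $(b,\gamma(b))$, intersected with $[0,1]^2$. On them $v\lesssim\omega$ and $|p-\xi|\lesssim\omega H$. Outside $Q_a$, the orthant $\{x_1\ge a,\ x_2\ge\gamma(a)-H'\}$ is a union of two low rectangles. Outside $Q_b$, the orthant $\{x_1\le b,\ x_2\le\gamma(b)+H'\}$ is a union of two high rectangles. In particular, $\Lambda_h^o(\xi)$ and $\sigma\cap\{p>\xi\}$ differ only within $Q_a\cup Q_b$. Exchanging these two sets changes $n\int gu$ by $\lesssim M$ and $n\int g(p-\xi)$ by $\lesssim MH$.

Let $h'<h$. Removing from $\Lambda_h(\xi)$ its observations above $R_{h'}$ gives a set which is feasible for $h'$. The removed set consists of two staircases in low rectangles and one in $Q_a$. By \eqref{eq:low} and \eqref{eq:event}, on $\EE$,
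\[
 \Gamma_h-\Gamma_{h'}\lesssim MH+\sqrt{nH^2}+nH^2\cdot\omega H\lesssim MH .
\]
Adding to $\Lambda_{h'}(\xi)$ all observations below $R_h$ gives the same bound for $\Gamma_{h'}-\Gamma_h$. Since always $|\Gamma_h|\le n$, we obtain $|r(h)-r(h')|\lesssim MH$.

So the average of $r'$ over an interval of length at least $H$ is $\lesssim M$ in modulus. Now average \eqref{eq:force} for $(h,\alpha)$ and for $(-h,\beta)$, and subtract. The left side of \eqref{eq:mean} is then $\lesssim M+n\int_{\{\alpha<p\le\beta\}}gu$. Integrating first in $x_2$ shows that the last term is at most $Kn\delta$. This proves \eqref{eq:mean}.

\medskip\noindent
\textbf{Step 3: Comparing scales.}
Divide the root slab into $\nu:=\lceil n^\eta\rceil$ slabs of equal width, and repeat this down to depth $k_o$. For large $n$ the resulting tree has at most $n^2$ slabs.

With $H$ and the windows unchanged, the proof of \eqref{eq:mean} applies to every sample size between $n/2$ and $2n$. Also, $U_\sigma(h)$ is at most $K$ times the sample size. So \eqref{eq:mean} holds as well if the sample size is Poisson with mean $n$. For each slab $\sigma$ at depth $k$, we can therefore fix a nonrandom $h_\sigma\in[3^kH,2\cdot3^kH]$ such that $U_\sigma:=U_\sigma(h_\sigma)$ has mean $\lesssim M$ in the Poisson model. Almost surely no observation lies on the boundary lines of the chosen windows.

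Write $\Lambda_\sigma^+:=\Lambda_{h_\sigma}(\alpha)$ and $\Lambda_\sigma^-:=\Lambda_{-h_\sigma}(\beta)$. Regard the whole square as the parent of the root slab. For this parent all lower sets are feasible, $h_\sigma:=0$, $\Lambda_\sigma^+:=[\bs f>\alpha]$ and $\Lambda_\sigma^-:=[\bs f>\beta]$. We claim that on $\EE$, every child $\sigma'=[a',b')\times[0,1]$ of a parent $\sigma$ satisfies
\begin{equation}
\label{eq:nest}
 \Lambda_\sigma^+\cap\sigma'\subset\Lambda_{\sigma'}^+,\qquad\Lambda_{\sigma'}^-\subset\Lambda_\sigma^- .
\end{equation}
Let $a,b$ be the endpoints of $\sigma$, and put $h:=h_{\sigma'}\ge h_\sigma+H$.

First we show that for $c\in\{a',b'\}$,
\begin{equation}
\label{eq:empty}
 \Lambda_\sigma^+\text{ has no observation in }\{x_1\ge c,\ x_2>\gamma(c)+h\}.
\end{equation}
Suppose it has one, and let $x^o:=(c-H/(4K^2),\,\gamma(c)+h-H/4)$. This point lies in $\sigma$. For the whole square this follows from $c\ge H'$. For a slab, feasibility gives $\gamma(c)+h<\gamma(a)+h_\sigma$, whence $c-a>H/K^2$.

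By (D), $\ell(x^o)\le\ell_\alpha-H/(2K)$, so the upper orthant at $x^o$ is low. It contains no point of $\sigma$ below the parent's window. Removing it from $\Lambda_\sigma^+$ thus preserves feasibility. By \eqref{eq:low}, it contains $\lesssim n^{1-4\eta}H^2$ observations of $\Lambda_\sigma^+$. But the lower set $\Lambda_\sigma^+$ contains all observations in the rectangle with corners $x^o$ and $(c,\gamma(c)+h)$. By \eqref{eq:event} there are at least $n^{1-o(1)}H^2$ of these. This contradiction proves \eqref{eq:empty}.

Now let $T:=(\Lambda_\sigma^+\cap\sigma')\setminus\Lambda_{\sigma'}^+$. By \eqref{eq:empty} with $c=a'$, it lies in the child's window. So $\Lambda_{\sigma'}^+\cup T$ is feasible for the child. By \eqref{eq:empty} with $c=b'$, any element of $\Lambda_\sigma^+$ which dominates an element of $T$ lies in $\sigma'$, and hence in $T$. Moreover, no element of $T$ lies below the parent's window. So $\Lambda_\sigma^+\setminus T$ is feasible for the parent. If $T\ne\emptyset$, minimality of $\Lambda_\sigma^+$ gives $\sum_T(z_i-\alpha)>0$, contrary to the optimality of $\Lambda_{\sigma'}^+$. This proves the first inclusion in \eqref{eq:nest}.

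For the second one, reflect the proof of \eqref{eq:empty}, using high lower orthants. It shows that $\Lambda_\sigma^-$ contains all observations of $\sigma$ in $\{x_1<c,\ x_2<\gamma(c)-h\}$ for $c\in\{a',b'\}$. Let $T:=\Lambda_{\sigma'}^-\setminus\Lambda_\sigma^-$. The case $c=b'$ shows that $\Lambda_{\sigma'}^-\setminus T$ is feasible for the child. The case $c=a'$ shows that $\Lambda_\sigma^-\cup T$ is feasible for the parent. Minimality of $\Lambda_{\sigma'}^-$ and optimality of $\Lambda_\sigma^-$ force $T=\emptyset$.

\medskip\noindent
\textbf{Step 4: Recursion.}
By \eqref{eq:nest}, on $\EE$ each $U_\sigma$ at depth less than $k_o$ is at most the sum of $U_{\sigma'}$ over its children. Together with Step~1, \eqref{eq:nest} also gives $V(J)\lesssim M+U_{\rm root}$. A slab at depth $k_o$ has width at most $1/n\le H$. So $\Lambda_\sigma^+\setminus\Lambda_\sigma^-$ lies in its square $Q_a$, and $U_\sigma\lesssim M$ on $\EE$.

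Choose $M_{k_o}\lesssim M$ which bounds these values and all the Poisson means from Step~3. Define
\[
 M_k:=2\nu M_{k_o}+10M_{k+1}\log n\qquad\text{for }0\le k<k_o .
\]
In the Poisson model, the variables $U_{\sigma'}$ of the children of a slab at depth $k$ are independent. The exponential Markov inequality and $e^t\le1+2t$ on $[0,1]$ give
\[
 \Pr\Bigl(\sum_{\sigma'}\min(U_{\sigma'},M_{k+1})>M_k\Bigr)\le n^{-10}.
\]
The Poisson sample size equals $n$ with probability at least $1/(3\sqrt n)$. So for sample size $n$, with probability at least $1-n^{-3}$, the event $\EE$ occurs and none of these at most $n^2$ exceptional events does. Induction from depth $k_o$ then yields $U_\sigma\le M_k$ at depth $k$. Since $k_o$ is fixed,
\[
 V(J)\lesssim M_0\lesssim\nu M\lesssim n^{1/2+3\eta}. \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}~(iii)]
Take $\delta=n^{-1/2}$. Only $O(\sqrt n)$ intervals $J_t$ meet $[0,1]$, and $V(J_t)\le n$. So Lemma~\ref{lem:plane} gives $\Ex\max_tV(J_t)\lesssim\sqrt n$. Since $\sum_tm_t=n$, the claim follows from \eqref{eq:red1}, \eqref{eq:W} and \eqref{eq:integrate}.
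\end{proof}

\subsection{Lower bounds}

The lower bounds link $S$ to the covariance between responses and fitted values. This is the binary analogue of the degrees of freedom studied by \citet{MW2000}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Let $\Delta_j$ be the jump of $\widehat F_j$ at $Y_j$. The jumps of $\widehat F_1,\ldots,\widehat F_n$ at $Y_j$ add up to one, and by Fact~4 none exceeds $\Delta_j$. Hence $S\ge\sum_j1/\Delta_j$.

Call $j$ good if $(X_j,Y_j)$ avoids the exceptional event in (A). The expected number of good indices is at least $n/2$. As in \eqref{eq:integrate}, and by \eqref{eq:cov},
\[
 \Ex\sum_{j\text{ good}}\Delta_j\le\int\kappa(y)\sum_j\Ex\bigl(v_j(f_j^{j,1}-f_j^{j,0})\bigr)dy\le K\Omega,
 \qquad\Omega:=\sup_y\Ex\langle\bs z-\bs p,\bs f\rangle .
\]
The Cauchy--Schwarz inequality gives $\Ex S\ge n^2/(4K\Omega)$. Part~(i) follows, because
\[
 \langle\bs z-\bs p,\bs f\rangle=\int_0^1\sum_{i\in[\bs f>\alpha]}(z_i-p_i)\,d\alpha\le Z .
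\]

For part~(ii), let $I_\alpha$ be the symmetric difference of $[\bs f>\alpha]$ and $[\bs p>\alpha]$. It is a union of two staircases, since $p$ depends only on $x_1$. By Fact~2 and \eqref{eq:event}, on $\EE$,
\begin{equation}
\label{eq:basic}
 \sum_{i\in I_\alpha}|p_i-\alpha|\le\sum_i(z_i-p_i)\bigl(1_{[f_i>\alpha]}-1_{[p_i>\alpha]}\bigr)\le2\lambda\sqrt{\#I_\alpha}.
\end{equation}
With $\Theta:=\int_0^1\sqrt{\#I_\alpha}\,d\alpha$, integration yields
\[
 \tfrac12\|\bs f-\bs p\|_2^2\le\langle\bs z-\bs p,\bs f-\bs p\rangle\le2\lambda\Theta .
\]

The values of $p$ lie in an interval of length $\tau$. Since $\int_0^1\#I_\alpha\,d\alpha=\|\bs f-\bs p\|_1$, this interval contributes at most $(\tau\|\bs f-\bs p\|_1)^{1/2}\le\tau^{1/2}(4n\lambda\Theta)^{1/4}$ to $\Theta$. At distance $s$ from the interval, \eqref{eq:basic} gives $\sqrt{\#I_\alpha}\le\min(\sqrt n,2\lambda/s)$. So the remaining levels contribute $\lesssim1$.

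It follows that $\Theta\lesssim(n\tau^2)^{1/3}+1$ on $\EE$. As $\Ex\langle\bs z-\bs p,\bs p\rangle=0$, the same bound holds for $\Omega$. This proves part~(ii).
\end{proof}

\end{document}
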